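# Convex-Functional Information Inequalities Beyond Jensen: Completeness for Four Variables, and Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sason (2022) and Jakhar, Kurri, Chillara and Prabhakaran (2026) proved inequalities among the quantities $g(f(S)/|S|)$ that hold for every submodular $f$ and every non-decreasing convex $g$. These follow from fractional subadditivity and Jensen's inequality. We ask whether all such inequalities arise in this way, and answer the question for inequalities whose terms involve no conditioning. First, the answer is yes for at most four variables, and for permutation-symmetric inequalities in any number of variables, even if validity is assumed only for entropies. Second, it is no for five variables. We prove two families of new inequalities for blocks of a cyclic sequence: one has the optimal constant on every odd cycle of length at least five, and the other improves a coefficient by an unbounded factor. Finally, every balanced linear inequality in $n$ variables is equivalent to an explicit convex-functional inequality in $n+3$ variables. Hence seven variables admit non-Shannon convex-functional inequalities. Combined with a recent theorem on linear inequalities, this also shows that validity for entropies is undecidable when the number of variables is part of the input.

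## I. Introduction

The joint entropy $f(S)=H(X_S)$ is a submodular function of the index set $S$ [1]. This fact alone yields Han's inequality [2], Shearer's lemma [3], and their common extension to fractional partitions by Madiman and Tetali [4].

These linear inequalities have nonlinear versions. Sason [5] showed that, for non-decreasing convex $g$, the average of $g(f(S)/k)$ over all $k$-element sets is non-increasing in $k$. Jakhar, Kurri, Chillara and Prabhakaran [6] bounded $g(f([1:n])/n)$ by the corresponding average over an arbitrary fractional partition, in a weak form and in a strong form with conditioning. Exponential choices of $g$ give inequalities for entropy powers and determinants. Later work of the same authors treats conditioning and equality conditions [7], [8].

The convex-functional inequalities just described are sums of bounds with a single term on the smaller side, each obtained by applying Jensen's inequality to a fractional partition. Two questions follow. Are there other convex-functional inequalities? And do linear inequalities with several terms on both sides, such as the Zhang–Yeung inequality [9], have convex-functional versions? To our knowledge, neither question has been considered.

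The closest earlier results lie outside information theory. Blackwell's theorem [10] says that comparisons valid for all multivariate convex functions come from Jensen's inequality. For convex functions of a single linear form, one obtains instead the lift zonoid order [11], which contains further relations such as Popoviciu's inequality [12]. This corresponds to modular $f$ in our setting. It does not settle the submodular case: the direct analogue of Popoviciu's inequality fails for three bits subject to a parity check. We also draw on totally balanced games [13], [14], which are the negatives of fractionally subadditive functions. Our four-variable argument is related to Sprumont's decomposition of three-player games and to his four-player glove counterexample [15].

We obtain the following results.

- The known inequalities generate all valid ones for $n\le4$, and all valid symmetric ones for every $n$ (Theorem 2).
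- This fails for $n=5$. We determine the best constant in an inequality for blocks of lengths one, two and three on odd cycles (Theorem 3). For longer blocks, we prove an inequality with coefficient $1$ where the known inequalities require $\ell-1$ (Theorem 4).
- Three auxiliary variables turn any balanced linear inequality into an equivalent convex-functional one (Theorem 5). The existence of non-Shannon inequalities [9], non-polyhedrality [16] and undecidability [17], [18] therefore carry over (Corollary 1).

## II. Preliminaries

*Notation:* Let $N=[1:n]$. Small sets and unions are written by juxtaposition, so $ij=\{i,j\}$ and $Sa=S\cup\{a\}$. Set functions vanish at $\emptyset$, and $f(S|T)=f(S\cup T)-f(T)$. We write $f_+=\max\{f,0\}$ and $\langle c,h\rangle=\sum_{S\ne\emptyset}c(S)h(S)$. For nonempty $T$, let $\chi_T(S)$ be $1$ if $T\subseteq S$ and $0$ otherwise. The *modular* functions are the linear combinations of $\chi_1,\dots,\chi_n$. A coefficient vector $c$ is *balanced* if $\langle c,\chi_i\rangle=0$ for every $i$.

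Let $\mathcal S_n$ be the cone of submodular functions on $N$. Let $\mathcal E_n\subseteq\mathcal S_n$ be the closure of the set of functions $H(X_S)+m(S)$, where the $X_i$ have finite alphabets and $m$ is modular. The closure of the entropy region is a convex cone [19], and hence so is $\mathcal E_n$. It contains $-\chi_T$, since uniform bits subject to one parity check on $T$ have entropy $|S|-\chi_T(S)$.

**Definition 1.** Given a set function $f$ and $g:\mathbb R\to\mathbb R$, put
$$G(S)=|S|\,g\!\left(\frac{f(S)}{|S|}\right),\qquad S\ne\emptyset .$$
A *convex-functional inequality* is an inequality $\langle c,G\rangle\ge0$. It is *valid for submodular functions* (resp. *for entropies*) if it holds for every submodular function (resp. entropy function) $f$ and every non-decreasing convex $g$.

**Definition 2.** A *fractional partition* of $T\subseteq N$ is a nonnegative weighting $\gamma$ of the nonempty subsets of $T$ with $\sum_{S\ni i}\gamma(S)=1$ for all $i\in T$. The associated *gap* of a set function $h$ is
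$$\sum_S\gamma(S)h(S)-h(T).$$
An inequality $\langle c,G\rangle\ge0$ is of *Jensen type* if the linear form $\langle c,\cdot\rangle$ is a nonnegative combination of gaps.

**Theorem 1** ([4] for $g(u)=u$; [6, Corollary 1]). *If $f$ is submodular and $g$ is non-decreasing and convex, then every gap of $G$ is nonnegative.*

The next lemma eliminates $g$. It adapts the usual description of the lift zonoid order [11], and is proved in Appendix A.

**Lemma 1.** *Let $\mathcal K=\mathcal S_n$ (resp. $\mathcal E_n$). The inequality $\langle c,G\rangle\ge0$ is valid for submodular functions (resp. entropies) if and only if $c$ is balanced and $\langle c,f_+\rangle\ge0$ for all $f\in\mathcal K$.*

## III. When the Known Inequalities Are Complete

**Theorem 2.** *Suppose that $\langle c,G\rangle\ge0$ is valid for entropies.*

1. *If $n\le4$, it is of Jensen type. In particular, it is valid for all submodular functions.*
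2. *If $n$ is arbitrary and $c(S)$ depends only on $|S|$, it is a nonnegative combination of Sason's inequalities $\bar t_k\ge\bar t_{k+1}$, where $\bar t_k=\binom nk^{-1}\sum_{|S|=k}g(f(S)/k)$. These are of Jensen type.*

**Remark 1.** Four random variables satisfy infinitely many independent linear information inequalities [16]. By part 1), their convex-functional inequalities are finitely generated, and none of them is non-Shannon.

**Remark 2.** Part 1) does not extend to conditional terms. For $n=3$, the chain rule gives a modular $m$ with $f(S|N\setminus S)\le m(S)\le f(S)$ for all $S$. Popoviciu's inequality for $m$ then yields
$$2\sum_{k=1}^3 g\!\left(\frac{f(N\setminus k\,|\,k)}2\right)\le\sum_{k=1}^3g(f(k))+3g\!\left(\frac{f(N)}3\right).$$
This is not a sum of inequalities with one term on the smaller side. To see this, apply Remark 3 below to the modular functions whose weights are the permutations of $(1,1,-2)$.

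*Proof Sketch of Theorem 2.* By duality, part 1) asks us to write every four-variable function with nonnegative gaps as a modular function plus a sum of functions $f_+$ with $f\in\mathcal E_4$. We sort the extreme rays by which gaps vanish, and decompose each using parity checks. For part 2), parity checks make $(\bar t_k)$ a step function with any prescribed jump position. Appendix B contains the full proof. ∎

## IV. Inequalities Beyond Jensen's

### A. Blocks of a Cyclic Sequence

Identify $N$ with $\mathbb Z_n$. For $1\le k\le n$, let $B_{i,k}=\{i,\dots,i+k-1\}$ and
$$t_k=\frac1n\sum_{i=1}^n g\!\left(\frac{f(B_{i,k})}{k}\right).$$
Theorem 1 gives $t_n\le t_k\le t_1$ and $3t_3\le t_1+2t_2$. The last inequality can be improved on odd cycles.

**Theorem 3.** *Let $n\ge5$ be odd and $\lambda\in\mathbb R$. The inequality*
$$3t_3\le\lambda t_1+(3-\lambda)t_2\tag{1}$$
*is valid for submodular functions if and only if $\lambda\ge\frac{n-1}{n+1}$, and the same holds for entropies. It is of Jensen type if and only if $\lambda\ge1$.*

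**Example 1.** For $n=5$ we obtain $9t_3\le2t_1+7t_2$, so the bound $n\le4$ in Theorem 2 is best possible. Take $g=\exp$ and $f(S)=\ln\det A_S$, where $A_S$ is a principal submatrix of a positive definite $5\times5$ matrix $A$. Then
$$9\sum_{i=1}^5(\det A_{B_{i,3}})^{1/3}\le2\operatorname{tr}A+7\sum_{i=1}^5(\det A_{B_{i,2}})^{1/2}.$$

For longer blocks the improvement is unbounded.

**Theorem 4.** *Let $\ell\ge2$ and $n\ge2\ell$. The inequality*
$$(2\ell-1)(t_{2\ell-1}-t_n)\le\lambda\,(t_1-t_n)+\mu\,(t_\ell-t_n)\tag{2}$$
*is valid for submodular functions with $\lambda=1$ and $\mu=2\ell$. Whatever the value of $\mu$, it can be of Jensen type only if $\lambda\ge\ell-1$. If $\ell$ divides $n$, it can be valid for entropies only if $\lambda\ge1$.*

**Remark 3.** The strong form in [6, Theorem 2] does not give these improvements either. Consider any valid inequality with one term on the smaller side and nonnegative coefficients on the larger side, allowing conditional terms $|S|g(f(S|U)/|S|)$ with $U\cap S=\emptyset$. It holds for modular $f$ and $g(u)=u$. It therefore remains true when each term is replaced by $h(S)$, where $h$ is a maximum of modular functions. Our lower bounds on $\lambda$ for Jensen type use such an $h$, so they apply to all sums of these inequalities.

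*Proof Sketch of Theorems 3 and 4.* Only the long blocks with positive $f$-value need to be bounded. Each is the union of two shorter blocks that meet at its center, and submodularity produces a negative term for that center. We cancel these terms using weights that depend on which long blocks are positive. A derivation of Jensen type has no such freedom. See Appendices C and D. ∎

### B. Lifting an Arbitrary Linear Inequality

Let $\langle d,f\rangle\ge0$ be a balanced linear inequality on $N$. Put
$$d(\emptyset)=-\sum_{S\ne\emptyset}d(S),\qquad \kappa=\tfrac12\sum_{S\subseteq N}|d(S)|.$$
Adjoin three elements $a,b,w$, and consider the gaps
$$\begin{aligned}
\sigma_1&=\textstyle\sum_{i\in N}G(i)+G(bw)-G(Nbw),\\
\sigma_2&=G(Nw)+G(a)-G(Naw),\\
\tau_S&=G(Sa)+G(w)-G(Saw),\qquad S\subseteq N.
\end{aligned}$$

**Theorem 5.** *For balanced $d$, the convex-functional inequality*
$$\sum_{S\subseteq N}d(S)\,G(Sa)+\kappa\Big(\sigma_1+\sigma_2+\sum_{S:\,d(S)\ne0}\tau_S\Big)\ge0\tag{3}$$
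*in $n+3$ variables is valid for entropies if and only if $\langle d,f\rangle\ge0$ for all entropy functions $f$ on $N$. The same equivalence holds for submodular functions.*

*Proof Sketch of Theorem 5.* Take $G=f_+$ and suppose that the added gaps vanish. If $f(w)\ne0$, the gaps $\tau_S$ prevent any $f(Sa)$ from having the opposite sign. The first sum in (3) is then $\langle d,f(\cdot|a)\rangle$ or $0$. If $f(w)=0$, the gaps $\sigma_1,\sigma_2$ force $G(Sa)-G(a)$ to be modular in $S$, and the sum is again $0$. Appendix E makes this quantitative and proves the converse. ∎

**Corollary 1.**

1. *For $n\ge7$, some convex-functional inequality is valid for entropies but not for submodular functions.*
2. *For $n\ge7$, the cone of convex-functional inequalities valid for entropies is not finitely generated.*
3. *No algorithm decides, given $n$ and integer coefficients $c$, whether $\langle c,G\rangle\ge0$ is valid for entropies.*

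The proof is in Appendix F.

**Remark 4.** By Theorem 2, the statements in parts 1) and 2) are false for $n\le4$. We have not settled them for $n=5$ and $n=6$.

## Appendix A: Proof of Lemma 1

Assume validity. Taking $g(u)=(u-t)_+$ gives $G(S)=(f(S)-t|S|)_+$. With $t=0$, this proves $\langle c,f_+\rangle\ge0$ in the submodular case.

In the entropy case, let $m$ be modular. For large $t$, the function $H(X_S)+m(S)+t|S|$ is an entropy function: append to each $X_i$ an independent variable of entropy $m(i)+t$. Hence $\langle c,(H+m)_+\rangle\ge0$, and continuity extends this to $\mathcal E_n$.

In both cases $f=\chi_i$ gives $\langle c,\chi_i\rangle\ge0$, while the constant functions $g=\pm1$ give $\sum_i\langle c,\chi_i\rangle=0$. So $c$ is balanced.

Conversely, on the finitely many points $f(S)/|S|$, a non-decreasing convex $g$ agrees with a constant plus a nonnegative combination of functions $(u-t)_+$. The constant contributes zero because $c$ is balanced. The other contributions are nonnegative because $f(S)-t|S|$ belongs to $\mathcal K$. ∎

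## Appendix B: Proof of Theorem 2

*Proof of Part 1).* Let $\mathcal X_n$ be the cone of set functions on $N$ whose gaps are all nonnegative. Only the finitely many extreme fractional partitions matter, so this cone is polyhedral. By Farkas' lemma, $c$ is of Jensen type exactly when $\langle c,h\rangle\ge0$ on $\mathcal X_n$. If $n<4$ and $h\in\mathcal X_n$, then $S\mapsto h(S\cap[1:n])$ lies in $\mathcal X_4$. We may therefore take $n=4$.

Let $\mathcal C$ be the convex cone generated by the modular functions and the functions $f_+$ with $f\in\mathcal E_4$. By Lemma 1, it suffices to prove $\mathcal X_4\subseteq\mathcal C$.

**Cutting.** To *cut* $q=f_+$ at $T$ is to set its values on all supersets of $T$ to zero. The result is $(f-M\chi_T)_+$ for large $M$, which is again a generator of $\mathcal C$. In a weighted sum of such generators, we may split any summand into fractions and cut each fraction differently. Several such prescriptions can be carried out together by taking the product of the splittings. The integrals below have piecewise constant integrands, so they are finite weighted sums.

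**Reduction to five cases.** The largest linear subspace of $\mathcal X_4$ consists of the modular functions. It is thus enough to treat an $h$ that spans an extreme ray modulo modular functions. For such an $h$:

(∗) If $h\pm\varepsilon q\in\mathcal X_4$ for some $\varepsilon>0$, then $q$ is a multiple of $h$ plus a modular function.

Linear programming duality gives a modular $m\le h$ with $m(N)=h(N)$ [13]. Subtracting it, we assume that $h\ge0$ and $h(N)=0$. Write $s_i=h(i)$. If $h$ vanishes on the support of a fractional partition of $T$, then $h(T)=0$.

Call an extreme fractional partition of $N$ into proper subsets *tight* if $h$ vanishes on its support. If none is tight, (∗) applies to $q=\chi_N$. Modulo modular functions, $h$ is then a positive multiple of $-\chi_N=\chi_1(1-\chi_N)-\chi_1$, which lies in $\mathcal C$.

Up to relabeling, the supports of the extreme fractional partitions are the ordinary partitions and the following five families [13], [14, Appendix A.3]:
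$$\{12,13,23,4\},\quad\{12,134,234\},\quad\{123,14,24,3\},$$
$$\{123,14,24,34\},\quad\{123,124,134,234\}.$$
If $\{123,14,24,3\}$ is tight, then $h(234)=0$, so $\{14,123,234\}$ is also tight. If $\{12,13,23,4\}$ or an ordinary partition with the part $\{4\}$ is tight, then $h(123)=h(4)=0$. After relabeling, one of the following cases therefore occurs.

**Case 1: $h$ vanishes on all triples.** Start from $\sum_is_i\chi_i$ and cut at every triple. For each pair, $0\le h(ij)\le s_i+s_j$, so cutting a suitable fraction at $ij$ gives the value $h(ij)$.

**Case 2: $h(123)=0$, and either $s_4=0$ or $h(14)=h(24)=h(34)=0$.** Both alternatives give $h(i4)\le s_i$ and $h(ij4)\le h(ij)$ for distinct $i,j\le3$. Put $r_i=s_i-h(i4)$, and start from
$$s_4(\chi_4-\chi_1-\chi_2-\chi_3)_++\sum_{i\le3}h(i4)\chi_i+\int_0^\infty\Big(\sum_{i\le3:\,r_i>u}\chi_i-\chi_4\Big)_+du,$$
cut at $123$. This agrees with $h$ except possibly at the sets $ij$ and $ij4$ with $i,j\le3$. The three pairs $ij$ can be adjusted independently.

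Fix one pair. The nonzero values of the summands on $(ij,\,ij4)$ are:

- $(1,1)$, with total weight $\alpha=h(i4)+h(j4)$;
- $(2,1)$, with total weight $\beta=\min\{r_i,r_j\}$;
- $(1,0)$, with total weight $|r_i-r_j|$.

Let $t=h(ij4)$. The gaps for $ij4$ give $t\le\alpha+\beta$ and $2t\le h(ij)+\alpha$. Leave uncut a weight $\min\{t,\alpha\}$ of the first kind and $(t-\alpha)_+$ of the second, and cut the rest at $ij4$. The value at $ij4$ is now $t$. By also cutting part of the rest at $ij$, we can give $ij$ any value in $[\max\{t,2t-\alpha\},\,s_i+s_j]$. This interval contains $h(ij)$.

**Case 3: $h(12)=h(134)=h(234)=0$.** For $k\in\{3,4\}$, write $\{1,2\}=\{i_k,j_k\}$ with $h(i_kk)\ge h(j_kk)$. Put
$$\alpha_k=\min\{h(12k),h(j_kk)\},\qquad\beta_k=h(12k)-\alpha_k.$$
The gaps for $12k$ and the choice of $i_k$ give
$$\alpha_k+\beta_k\le s_k,\qquad\beta_k\le s_{i_k},\qquad\alpha_k+2\beta_k\le h(i_kk).$$
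Start from
$$\sum_{k=3}^4(s_k-\beta_k)\chi_k+\sum_{i=1}^2\int_0^{s_i}\Big(\chi_i-\chi_{3-i}+\sum_{k:\,i_k=i,\ \beta_k>u}\chi_k\Big)_+du,$$
cut at $134$ and $234$. This agrees with $h$ on singletons and on $12$, $134$, $234$ and $N$. Its value at $34$ is $s_3+s_4$, which we reduce to $h(34)$ by cutting.

The two values of $k$ can now be handled independently. The nonzero values of the summands on $(i_kk,\,j_kk,\,12k)$ are:

- $(1,1,1)$, with weight $s_k-\beta_k$;
- $(2,0,1)$, with weight $\beta_k$;
- $(1,0,0)$, with weight $s_{i_k}-\beta_k$;
- $(0,1,0)$, with weight $s_{j_k}$.

Leave uncut a weight $\alpha_k$ of the first kind and all of the second, and cut the rest at $12k$. This gives the value $h(12k)$. Further cuts of the rest give $i_kk$ and $j_kk$ arbitrary values in
$$[\alpha_k+2\beta_k,\ s_{i_k}+s_k]\quad\text{and}\quad[\alpha_k,\ s_{j_k}+s_k-\beta_k],$$
respectively. The first interval contains $h(i_kk)$. The second contains $h(j_kk)$, because $h(j_kk)=\alpha_k$ whenever $\beta_k>0$.

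In the two remaining cases, every tight partition consists of two disjoint pairs. Define
$$\omega_{ij}=s_i+s_j-h(ij)\ge0.$$
Each triple $T$ has a vanishing gap for some fractional partition into proper subsets. Otherwise (∗) would apply to the indicator of the single set $T$, whereas neither this indicator nor its negative lies in $\mathcal X_4$. Hence
$$h(ijk)=s_i+s_j+s_k-\max\Big\{\omega_{ij},\,\omega_{ik},\,\omega_{jk},\,\frac{\omega_{ij}+\omega_{ik}+\omega_{jk}}2\Big\}.\tag{4}$$

**Case 4: at least two pairings are tight,** say $\{12,34\}$ and $\{14,23\}$. By (4),
$$h(123)=h(134)=\min\{s_1,s_3,h(13)/2\}.$$
Start from
$$\int_0^\infty\Big(\sum_{i\in\{1,3\}:\,s_i>u}\chi_i-\chi_2-\chi_4\Big)_+du.$$
Cut at $13$ until the value there is $h(13)$, beginning with the summands that contain only one of $\chi_1,\chi_3$. The result agrees with $h$ on the sets $1,3,13,123,134$ and vanishes elsewhere. Adding the analogous function with $\{1,3\}$ and $\{2,4\}$ exchanged gives $h$.

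**Case 5: only $\{12,34\}$ is tight.** Then $\omega_{12},\omega_{34}>0$, since otherwise a partition with singletons would be tight. Call a triangle *flat* if one of its three weights $\omega$ is the sum of the other two.

Consider the homogeneous linear system, in six unknowns, consisting of all zero-weight and flatness equations that $\omega$ satisfies. Perturb $\omega$ slightly along any solution, keeping the $s_i$ fixed. Define the values on triples by (4), and the value on $N$ as $\sum_is_i-\omega_{12}-\omega_{34}$. All ties in (4) persist, so $h$ changes linearly. It stays in $\mathcal X_4$, because the other extreme gaps for $N$ are strictly positive. By (∗), the solution space is spanned by $\omega$.

A flat triangle contributes at most one equation beyond the zero-weight equations. Therefore
$$\#\{\text{zero weights}\}+\#\{\text{flat triangles}\}\ge5.\tag{5}$$

Suppose that all four triangles are flat. Then $\omega$ is a pseudometric on four points, and hence a nonnegative combination of cut metrics [20]. Each cut metric used satisfies the same equations, so $\omega$ is a multiple of one cut metric. But a cut metric has at least two pairings of maximum weight, and both would be tight.

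Thus at most three triangles are flat, and at least two of $\omega_{13},\omega_{14},\omega_{23},\omega_{24}$ vanish. If all four vanish, no triangle is flat, contrary to (5). If exactly two vanish and their pairs are disjoint, then three flat triangles force the other four weights to be equal, making the fourth triangle flat as well. Up to symmetry and scaling, two possibilities remain.

- Exactly $\omega_{13}$ and $\omega_{14}$ vanish. Then $134$ is not flat, so the other triangles are. This gives $\omega_{12}=\omega_{23}=\omega_{24}=1$ and $\omega_{34}=2$. By (4), $h$ differs by a modular function from
$$(\chi_1-\chi_2+\chi_3+\chi_4-2\chi_{34})_+.$$
- Exactly $\omega_{13},\omega_{14},\omega_{24}$ vanish. Then $124$ and $134$ are not flat, so the other triangles are. This gives $\omega_{12}=\omega_{23}=\omega_{34}=1$. By (4), $h$ differs by a modular function from
$$(\chi_2-\chi_3+\chi_4-\chi_{12})_+.$$

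Both functions lie in $\mathcal C$, which proves part 1).

*Proof of Part 2).* Write the inequality as $\sum_kb_k\bar t_k\ge0$. Balance gives $\sum_kb_k=0$. For $1\le j<n$, the function
$$f=\sum_i\chi_i-n\sum_{|T|=j+1}\chi_T$$
belongs to $\mathcal E_n$. The ratio $f_+(S)/|S|$ is $1$ for $|S|\le j$ and $0$ otherwise, so Lemma 1 gives $b_1+\dots+b_j\ge0$. Summation by parts yields
$$\sum_kb_k\bar t_k=\sum_{j<n}(b_1+\dots+b_j)(\bar t_j-\bar t_{j+1}).$$
Finally, $\bar t_j-\bar t_{j+1}$ is a positive multiple of the sum, over all $(j+1)$-element sets, of the gap for the uniform fractional partition into $j$-element subsets. ∎

## Appendix C: Proof of Theorem 3

*Validity.* Let $\eta=2/(n+1)$. Since $t_2\le t_1$, it suffices to treat $\lambda=1-\eta$. The inequality is balanced.

For submodular $f$, write $x_j=f(j)$ and $z_j=f(\{j-1,j,j+1\})$. For an edge $e$ of the cycle, write $y_e=f(e)$. By Lemma 1, we must show that
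$$\sum_j(z_j)_+\le(1-\eta)\sum_j(x_j)_++\Big(1+\frac\eta2\Big)\sum_e(y_e)_+.\tag{6}$$
Let $P=\{j:z_j>0\}$ and $k_e=|P\cap e|$. Submodularity gives $z_j\le\sum_{e\ni j}y_e-x_j$ and $y_e\le\sum_{j\in e}x_j$. Hence, for any $\delta_e\ge0$,
$$\sum_{j\in P}z_j\le\sum_e(k_e-\delta_e)y_e+\sum_j\Big(\sum_{e\ni j}\delta_e-\mathbf 1_P(j)\Big)x_j.$$
So (6) follows if we can arrange that
$$0\le k_e-\delta_e\le1+\frac\eta2,\qquad0\le\sum_{e\ni j}\delta_e-\mathbf 1_P(j)\le1-\eta.\tag{7}$$

Call a maximal run of consecutive points of $P$ *long* if it has at least two points, and call the other points of $P$ *isolated*. Set $\delta_e=0$ if $k_e=0$, and $\delta_e=1-\eta/2$ if $k_e=2$. Set $\delta_e=\eta/2$ on each edge joining a long run to a point outside $P$. Number the isolated points as follows.

- If there is a long run, number the isolated points between each long run and the next one clockwise as $1,\dots,s$. Put $\theta_r=(r+\frac12)\eta$. Here $2s+3\le n$.
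- Otherwise some edge misses $P$, because $n$ is odd. Number the isolated points $1,\dots,s$ clockwise from that edge, and put $\theta_r=r\eta$. Here $2s+1\le n$.

In both cases $\theta_0+\theta_s\le1-\eta$. Give the edge before the $r$-th isolated point the value $\delta_e=1-\theta_r$, and the edge after it the value $\delta_e=\theta_r$.

The first condition in (7) now holds. In the second, the middle expression equals $1-\eta$ at interior points of long runs and $0$ at all other points of $P$. At a point outside $P$ it is nonnegative, and is bounded either by $\theta_{r-1}+1-\theta_r=1-\eta$ for some $r$, or by $\theta_s+\theta_0\le1-\eta$. This proves (6).

*Optimality.* Take
$$f=\sum_{i=1}^n(-1)^{i+1}\chi_i-2\chi_{\{1,n\}}\in\mathcal E_n.$$
Every $y_e$ is zero, while $\sum_j(x_j)_+=(n+1)/2$ and $\sum_j(z_j)_+=(n-1)/2$. Validity for entropies therefore forces $\lambda\ge(n-1)/(n+1)$.

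*Jensen type.* For $\lambda\ge1$, inequality (1) is a nonnegative combination of $3t_3\le t_1+2t_2$ and $t_2\le t_1$, both of Jensen type. The necessity of $\lambda\ge1$ is the case $\ell=2$, $\mu=3-\lambda$ of Theorem 4. ∎

## Appendix D: Proof of Theorem 4

*A covering.* For every $Q\subseteq\mathbb Z_n$, there are weights $\epsilon_i\ge0$, supported on $Q$, whose loads
$$L_j=\sum_{i:\,j\in B_{i,\ell}}\epsilon_i$$
satisfy $L_j\le1$ for all $j$ and $L_j=1$ for $j\in Q$. In particular, $\epsilon_i\le1$.

For empty $Q$, take $\epsilon=0$. Otherwise lift $Q$ periodically to $\mathbb Z$, and repeatedly pass from $q\in Q$ to the first point of $Q$ that is at least $q+\ell$. A residue eventually repeats, giving $q_0<\dots<q_s=q_0+Wn$ with $W\ge1$. The blocks of length $\ell$ starting at $q_0,\dots,q_{s-1}$ are disjoint, lie in $[q_0,q_s)$, and cover $Q$ there. Give each block weight $1/W$ and reduce modulo $n$.

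*Validity.* Inequality (2) is balanced. Write $x_i=f(i)$, $y_i=f(B_{i,\ell})$ and $z_i=f(Z_i)$, where $Z_i$ is the block of length $2\ell-1$ centered at $i$. By Lemma 1, we must prove that
$$\sum_i(z_i)_++2f(N)_+\le\sum_i(x_i)_++2\sum_i(y_i)_+.\tag{8}$$
Let $P=\{i:z_i>0\}$ and $k_i=\mathbf 1_P(i)+\mathbf 1_P(i+\ell-1)$. Summing $z_i\le y_{i-\ell+1}+y_i-x_i$ over $P$ gives
$$\sum_i(z_i)_+\le\sum_ik_iy_i-\sum_{j\in P}x_j.$$

If $f(N)\le0$, use the covering with $Q=P$. Since $\sum_i\epsilon_iy_i\le\sum_jL_jx_j$, the left side of (8) is at most
$$\sum_i(k_i-\epsilon_i)y_i+\sum_j\big(L_j-\mathbf 1_P(j)\big)x_j.$$

If $f(N)>0$, use the covering with $Q=N\setminus P$. Theorem 1 gives $2f(N)\le\sum_i\epsilon_iy_i+\sum_j(2-L_j)x_j$. The left side of (8) is then at most
$$\sum_i(k_i+\epsilon_i)y_i+\sum_j\big(2-L_j-\mathbf 1_P(j)\big)x_j.$$

In both expressions, the coefficients of the $y_i$ lie in $[0,2]$ and those of the $x_j$ lie in $[0,1]$. This proves (8).

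*Jensen type.* Let $m_i$ be the modular function with weight $1-\ell$ at $i$, weight $1$ at the other points of $Z_i$, and weight $-2\ell$ outside $Z_i$. All gaps of $h=\max\{0,m_1,\dots,m_n\}$ are nonnegative, so $G=h$ satisfies every inequality of Jensen type.

Since $n\ge2\ell$, we have $Z_i\ne N$, and every block of length $\ell$ inside $Z_i$ contains $i$. Consequently,
$$h(i)=1,\qquad h(B_{i,\ell})=h(N)=0,\qquad h(Z_i)=\ell-1.$$
With $G=h$, inequality (2) reads $\ell-1\le\lambda$.

*Optimality.* If $\ell$ divides $n$, take a nonzero modular $f$ whose weights have period $\ell$ and sum to zero over a period. Then $y_i=f(N)=0$ and $z_i=-x_i$. Thus $\sum_i(z_i)_+=\sum_i(x_i)_+>0$, and Lemma 1 forces $\lambda\ge1$. ∎

## Appendix E: Proof of Theorem 5

Let $\mathcal K$ denote $\mathcal S$ or $\mathcal E$, as appropriate. Since $d$ is balanced, the linear inequality holds for entropy functions exactly when it holds on $\mathcal E_n$. Inequality (3) is also balanced, so Lemma 1 applies. We will use the bound
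$$\Big|\sum_Sd(S)e_S\Big|\le\kappa R\quad\text{if }0\le e_S\le R\text{ whenever }d(S)\ne0,\tag{9}$$
which holds because the positive and negative parts of $d$ each sum to $\kappa$.

*The linear inequality implies (3).* Let $G=f_+$ with $f\in\mathcal K_{n+3}$. All gaps of $G$ are nonnegative by Theorem 1. Put $\tau=\sum_{d(S)\ne0}\tau_S$ and
$$D_u=\sum_{i\in N}G(i)+G(u)-G(Nu),\qquad u\in\{a,w\}.$$

We first show that $D_w\le|f(w)|+\sigma_1$. If $f(Nbw)<0$, then $\sigma_1\ge\sum_iG(i)$, so $D_w\le\sigma_1+G(w)$. Otherwise, submodularity for $Nw$ and $bw$ gives
$$f(w)\le G(Nw)+G(bw)-G(Nbw)=G(w)-D_w+\sigma_1.$$
The claim follows in both cases. Since $D_a=D_w+\sigma_2-\tau_N$, we obtain
$$D_a\le|f(w)|+\sigma_1+\sigma_2.\tag{10}$$

Suppose that $|f(w)|\le\tau$. By subadditivity of $G$, the numbers $e_S=G(a)+\sum_{i\in S}G(i)-G(Sa)$ lie in $[0,D_a]$. Balance, (9) and (10) give
$$\sum_Sd(S)G(Sa)=-\sum_Sd(S)e_S\ge-\kappa(\tau+\sigma_1+\sigma_2),$$
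which is (3).

Now suppose that $|f(w)|>\tau$. If $d(S)\ne0$ and $f(Sa)$ has the opposite sign to $f(w)$, then
$$\tau_S\ge f(Sa)_++f(w)_+-\big(f(Sa)+f(w)\big)_+=\min\{|f(Sa)|,|f(w)|\}.$$
Hence $|f(Sa)|\le\tau$ for every such $S$. There are two possibilities.

- If $f(w)<0$, then $G(Sa)\in[0,\tau]$ on the support of $d$, and (9) gives (3).
- If $f(w)>0$, then $G(Sa)-f(Sa)\in[0,\tau]$ on the support of $d$. By (9),
$$\sum_Sd(S)G(Sa)\ge\langle d,f(\cdot|a)\rangle-\kappa\tau.$$
The function $f(\cdot|a)$ on $N$ belongs to $\mathcal K_n$. For $\mathcal K=\mathcal E$, this is because a conditional entropy function is an average of entropy functions. So the first term on the right is nonnegative, and (3) follows.

*Inequality (3) implies the linear inequality.* Let $f_0\in\mathcal K_n$. After subtracting a modular function, we may assume that $f_0(i)=0$ for all $i$. Submodularity then gives $-D\le f_0(S)\le0$, where $D=-f_0(N)$. Define $f\in\mathcal K_{n+3}$ by
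$$f(S)=f_0(S\cap N)+D\,(\chi_a+\chi_w-\chi_b)(S).$$
For $G=f_+$, $i\in N$ and $S\subseteq N$, we have
$$G(i)=G(bw)=G(Nbw)=G(Nw)=0,\qquad G(a)=G(w)=D,$$
$$G(Sa)=D+f_0(S),\qquad G(Saw)=2D+f_0(S).$$
Thus $\sigma_1$, $\sigma_2$ and all the $\tau_S$ vanish, and (3) becomes $\langle d,f_0\rangle\ge0$. ∎

## Appendix F: Proof of Corollary 1

We use Chan's theorem [21]. It states that $\langle d,H\rangle\ge0$ holds for all entropy functions if and only if every $r_i=\langle d,\chi_i\rangle$ is nonnegative and the balanced inequality
$$\langle d,H\rangle-\sum_ir_iH(X_i|X_{N\setminus i})\ge0$$
holds for all entropy functions.

*Proof of Part 1).* The Zhang–Yeung inequality [9],
$$2I(X_3;X_4)\le I(X_1;X_2)+I(X_1;X_3X_4)+3I(X_3;X_4|X_1)+I(X_3;X_4|X_2),$$
is balanced and holds for entropies, but fails for some submodular function. Theorem 5 gives the required inequality in seven variables. Further variables may be left unused.

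*Proof of Part 2).* Suppose that the valid inequalities in $k+3$ variables are finitely generated, where $k\ge4$. By Lemma 1, their dual cone is the closed convex cone generated by the modular functions and the functions $f_+$ with $f\in\mathcal E_{k+3}$. This cone is then polyhedral. So is its intersection with the subspace where $\sigma_1$, $\sigma_2$ and all the $\tau_S$ vanish.

Map this intersection linearly by $G\mapsto\big(G(Sa)-G(a)\big)_{S\subseteq[1:k]}$. By Theorem 5, the image satisfies every balanced linear information inequality, and hence lies in $\mathcal E_k$. By the last construction in Appendix E, together with the addition of modular functions, the image is all of $\mathcal E_k$.

So $\mathcal E_k$ is polyhedral, and Chan's theorem shows that the linear information inequalities in $k$ variables are finitely generated. Matúš [16] proved that they are not, for any $k\ge4$.

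*Proof of Part 3).* Validity of linear information inequalities with integer coefficients is undecidable [17], [18, Theorem 1.2]. Chan's theorem reduces this problem to the balanced case. Theorem 5 then produces, by an explicit formula, an equivalent convex-functional inequality with integer coefficients. ∎
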